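# To Each Their Own: Sharp Thresholds for Learning Individual Metrics and Preferences over a Crowd

Claude

*Autonomous unpublished manuscript*

## Abstract

When a crowd shares one Mahalanobis metric on $\mathbb R^d$, $O(d)$ paired comparisons per user can replace the $\Omega(d^2)$ that a lone user must answer. We remove the shared metric. Each user has their own metric and ideal point, drawn from an unknown distribution with bounded support, and answers $m$ one-bit comparisons. We prove that every such distribution is identifiable exactly when $m>d/2$. This holds under logistic or probit noise with random pairs from any item density, and adaptive queries do not lower the threshold. For noiseless labels there is a second threshold at $m=d$. The minimax Wasserstein error from $K$ users is of order $1$ for $m\le d/2$, of order $1/\log K$ for $d/2<m<d$, and polynomially small for $m\ge d$. If the metrics lie in an unknown $k$-dimensional affine family, the two thresholds become $\sqrt{k/2}+O(1)$ and $\sqrt{2k}+O(1)$.

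## 1 Introduction

A recommender system may have many users, but it can ask each of them only a few questions. In the ideal point model [2], items are vectors in $\mathbb R^d$. A user prefers whichever of two items is nearer to their ideal point $u$ under a Mahalanobis norm $\|x\|_M=\sqrt{x^TMx}$. Learning one user's pair $(M,u)$ takes $\Omega(d^2)$ comparisons.

Canal, Mason, Vinayak and Nowak [1] reduced this cost to $O(d)$ per user by giving the whole crowd the same $M$. They list this assumption as the first limitation of their model: people differ in which features matter to them, and a common metric can hide a minority. Fitting each user separately brings back the quadratic cost.

We ask what a crowd reveals when nothing is shared. Each user has their own $(M,u)$, as in Carroll's general unfolding model [3], drawn from an unknown distribution $\mu$ that we call the *population*. The goal is to learn $\mu$. It records whether a common metric exists, which subpopulations are present, and how metrics vary with ideal points. It is also the correct prior for personalizing to a new user.

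*Our main result gives the exact number of comparisons per user at which the population becomes identifiable, and the exact number at which it becomes learnable at a polynomial rate.* Both are linear in $d$, so the saving from $d^2$ to $d$ does not require a shared metric. Specifically, we prove the following.

- **Identifiability.** Every population is identifiable from $m$ comparisons per user if and only if $m>d/2$. The threshold is the same for exact distance differences, for noisy bits on random pairs, and for noisy bits on adaptively chosen pairs.
- **Minimax recovery.** With noiseless bits and $d/2<m<d$, accuracy $\varepsilon$ takes $e^{\Theta(1/\varepsilon)}$ users. At $m=d$ the number of users drops to a polynomial in $1/\varepsilon$.
- **Partial sharing.** Metrics confined to an unknown $k$-dimensional affine family are always identifiable if and only if $m(2m+1)>k$. Polynomial rates begin at $m=\sqrt{2k}+O(1)$. For an arbitrary family of Hausdorff dimension $k$, any $m>\sqrt k+1$ gives identifiability.

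**Summary of related work:** Simultaneous metric and preference learning was introduced for one user in [4] and for a shared metric in [1]. Wang, So and Vinayak [5] showed that $m\le d$ comparisons of generic items reveal nothing about a shared metric when the ideal points are free parameters. Their alternative ideal points depend on the queries, whereas our users are sampled independently of what they are asked. Tatli, Chen and Vinayak [6] learn a population of ideal points under a known metric.

Distributions of linear utilities can be identified from a constant number of choices per person when the queries range over a full-dimensional set [7, 8, 9, 11]. Here the queries form a $2d$-dimensional set in a space of dimension about $d^2/2$, so those results do not apply. Gaillac and Gautier [10] treat monomials of one scalar regressor, using one period per monomial. Appendix B credits the techniques we build on.

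**Notation:** Assume $d\ge2$ and let $D=d(d+1)/2$. Let $\mathrm{Sym}_d$ be the symmetric $d\times d$ matrices. Equip $\mathcal T_d=\mathrm{Sym}_d\times\mathbb R^d$ with the inner product $\langle(A,b),(M,v)\rangle=\operatorname{tr}(AM)+b^Tv$. Write $z\vee s=(zs^T+sz^T)/2$, and let $S^d$ be the unit sphere in $\mathbb R^{d+1}$. The Fourier transform of a signed measure is $\hat\sigma(\xi)=\int e^{i\langle\xi,\theta\rangle}d\sigma(\theta)$. We write $W_1$ for the 1-Wasserstein distance. Positive constants $c,C$ may depend on $d$, $m$ and the fixed model parameters, but not on populations or sample sizes.

## 2 Identifiability from unquantized measurements

As in [1], put $v=-2Mu$. A user's *type* is $\theta=(M,v)$, where $M\succeq0$ and $M\ne0$. A population is a compactly supported probability measure on $\mathcal T_d$ that is carried by types. Comparing items $x$ and $x'$ measures

$$\delta_\theta(x,x')=\|x-u\|_M^2-\|x'-u\|_M^2=z^T(Ms+v),\qquad z=x-x',\quad s=x+x'. \tag{1}$$

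Thus $m$ comparisons with differences $Z=[z_1,\dots,z_m]$ depend on the user only through the *sketch*

$$T_Z\theta=(MZ,\ Z^Tv).$$

**Definition 2.1.** Write $\mu\sim_m\nu$ if $T_Z\theta$ has the same law under $\mu$ and $\nu$ for every $Z\in\mathbb R^{d\times m}$. A population $\mu$ is *$m$-identifiable* if $\mu\sim_m\nu$ implies $\nu=\mu$.

The competitor $\nu$ is unrestricted, so the learner need not know any structure that $\mu$ has. The relation $\mu\sim_m\nu$ says that $\hat\mu=\hat\nu$ on the set of *visible frequencies*

$$\mathcal V_m=\Big\{\Big(\sum_{t=1}^m z_t\vee s_t,\ \sum_{t=1}^m c_tz_t\Big):\ z_t,s_t\in\mathbb R^d,\ c_t\in\mathbb R\Big\}. \tag{2}$$

Linear combinations of $m$ measurements of the form (1) are dense in $\mathcal V_m$. Hence $\mu\sim_m\nu$ holds exactly when every list of $m$ pairs gives the same joint law of unquantized measurements.

### 2.1 Necessary conditions for identifiability

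**Theorem 2.2.** *If $2m\le d$, there are distinct populations $\mu\sim_m\nu$ whose metrics lie in a common affine subspace of dimension $m(2m+1)$. They can be supported arbitrarily close to $(I,0)$, and they remain distinct when each type is rescaled to have $\operatorname{tr}M=d$.*

### 2.2 Sufficient conditions for identifiability

**Theorem 2.3.** *If the metrics of $\mu$ lie in an affine subspace of dimension $k<m(2m+1)$, then $\mu$ is $m$-identifiable.*

The ideal points may depend on the metrics in any way. Theorems 2.2 and 2.3 give the exact threshold for every $0\le k\le D$. Taking $k=D$ covers all populations.

**Corollary 2.4.** *Every population is $m$-identifiable if and only if $m>d/2$.*

*Remark.* For $d=512$, a type has 131,840 parameters, yet 257 comparisons per user identify any population. Suppose instead that users put individual weights on unknown common axes, so that $M=L\operatorname{diag}(w)L^T$. Then $k\le512$, and 16 comparisons suffice.

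### 2.3 Nonlinear families

The square-root dependence on $k$ needs neither linearity nor smoothness.

**Theorem 2.5.** *If the metrics of $\mu$ lie almost surely in a Borel set of Hausdorff dimension at most $k$, then $\mu$ is $m$-identifiable for every $m>\sqrt k+1$.*

## 3 Identifiability from binary labels

We now use the response model of [1]. Given the type and the pairs, the labels $y_t\in\{-1,1\}$ are independent, with $\mathbb P(y_t=1)=f(\delta_\theta(x_t,x_t'))$. The known link $f$ is strictly increasing and satisfies $f(a)=1-f(-a)$. We also assume that it is real analytic, as the logistic and probit links are.

**Theorem 3.1.** *Let $p_X$ be any probability density on $\mathbb R^d$. For populations $\mu$ and $\nu$, the following are equivalent.*

*(a) $\mu\sim_m\nu$.*

*(b) Every adaptive protocol that asks a user for $m$ labels has the same transcript law under $\mu$ and $\nu$.*

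*(c) When the $2m$ items are drawn independently from $p_X$, the items and labels have the same joint law under $\mu$ and $\nu$.*

All results of Section 2 therefore hold for noisy bits on random pairs, even if the items occupy a tiny region. The negative results also hold against adaptive protocols.

## 4 Recovery guarantees

Draw a catalog of $n\ge2m$ items independently from a known density $p_X$. Draw $K$ users independently from $\mu$, which is supported on a known compact set of types $\Theta$. User $j$ receives a uniformly random ordered list $\mathbf x_j$ of $2m$ distinct catalog items, grouped into $m$ pairs. Let $\bar y_j$ be the product of that user's labels.

With $g=2f-1$ and $P=p_X^{\otimes2m}$, define

$$F_\theta(\mathbf x)=\prod_{t=1}^m g(\delta_\theta(x_t,x'_t)),\qquad F_\nu=\int F_\theta\,d\nu(\theta).$$

Let $\tilde\mu$ minimize, to within $1/K$, the convex objective

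$$\|F_\nu\|_{L^2(P)}^2-\frac2K\sum_{j=1}^K\bar y_jF_\nu(\mathbf x_j) \tag{3}$$

over all populations $\nu$ on $\Theta$.

**Proposition 4.1.** *In the model of Section 3, if $\mu$ is $m$-identifiable, then $\mathbb E\,W_1(\tilde\mu,\mu)\to0$ as $n,K\to\infty$.*

### 4.1 Minimax rates

To isolate the cost of short questionnaires, consider noiseless labels $y=\operatorname{sgn}\delta_\theta$, and use $g=\operatorname{sgn}$ in (3). These labels ignore the scale of $\theta$. We therefore fix $0<\alpha<1$ and $\beta>0$ and take

$$\Theta=\{(M,v):\ \operatorname{tr}M=d,\ M\succeq\alpha I,\ \|v\|\le\beta\}.$$

Define the minimax risk

$$\mathcal R_K(m)=\inf\ \sup_\mu\ \mathbb E\,W_1(\tilde\mu,\mu).$$

The supremum is over all populations on $\Theta$. The infimum is over all estimators $\tilde\mu$ and all protocols that interview $K$ users in turn, with $m$ comparisons each. A protocol may choose any items in $\mathbb R^d$ and adapt to all earlier answers.

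**Theorem 4.2.** *For all $K\ge2$:*

*(a) If $m\le d/2$, then $c\le\mathcal R_K(m)\le C$.*

*(b) If $d/2<m<d$, then $c/\log K\le\mathcal R_K(m)\le C/\log K$.*

*(c) If $m\ge d$, then $\mathcal R_K(m)\le CK^{-1/(20(D+1))}$.*

*The estimator (3) attains the upper bounds whenever $n\ge K$ and $p_X(x)\ge c(1+\|x\|)^{-d-1}$. It uses $\lceil(d+1)/2\rceil$ comparisons per user in (b), and $d$ in (c).*

*Remark.* The exponent in (c) has the right order in $d$. Even if all $K$ types were observed directly, the minimax error would be of order $K^{-1/(D+d-1)}$ [22].

The two thresholds have a geometric explanation. The set $\mathcal V_m$ acquires an interior when $m>d/2$, but it contains every frequency only when $m\ge d$. Between the thresholds, some features of the population can be reached only by analytic continuation.

### 4.2 Partially shared metrics

For $k\le D-1$, let $\mathcal R_K(m,k)$ be the minimax risk over populations on $\Theta$ whose metrics lie in some unknown affine subspace of dimension at most $k$.

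**Theorem 4.3.** *If $(m+1)(m+2)/2\le k$, then $\mathcal R_K(m,k)\ge c/\log K$. If $m(m+1)/2>k+1$, then $\mathcal R_K(m,k)\le CK^{-c}$, and (3) attains this bound under the catalog assumptions of Theorem 4.2.*

The least $m$ that allows a polynomial rate is therefore $\sqrt{2k}+O(1)$.

## A Limitations

We recover the population, whereas [1] recovers the parameters of each respondent. Our rates treat $d$ as fixed, and we do not claim that (3) can be solved in time polynomial in $d$.

The upper rates use noiseless labels and an item density with polynomial tails. For noisy labels and general densities we prove identifiability and consistency only. For nonlinear families, the identifiability threshold lies between $\sqrt{k/2}-O(1)$ and $\sqrt k+2$, and its leading constant remains open.

## B Related work

Applying a differential operator to a bump function to hide it from a family of projections is classical; see [12]. Lemma C.2 rests on the Barvinok–Pataki rank reduction [14, 15].

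Amsel et al. [13] approximate a matrix from a finite family $\mathcal F$ with $\tilde O(\sqrt{\log|\mathcal F|})$ adaptive matrix-vector products. They observe that a product is either very informative or can be simulated from the other side. The proof of Theorem 2.5 uses a Hausdorff measure version of this dichotomy, together with a basic case of the embedding theorem in [17].

Inverting the hemispherical transform to analyze binary choices follows [8, 19]. The instability in Theorem 4.2(b) is analogous to that of limited-angle tomography [18].

## C Proofs for identifiability from unquantized measurements

Throughout the proofs, $\sigma=\mu-\nu$. Its Fourier transform is entire because $\sigma$ has compact support.

### C.1 Properties of sketches

**Lemma C.1.** *Let $\mu\sim_m\nu$, $Z\in\mathbb R^{d\times p}$ and $W\in\mathbb R^{d\times q}$, where $p+\lceil q/2\rceil\le m$. Then $(T_Z\theta,W^TMW)$ has the same law under $\mu$ and $\nu$.*

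*Proof.* The function $\hat\sigma(\sum z_t\vee s_t,\sum c_tz_t)$ is entire in $(z_t,s_t,c_t)_{t\le m}$. It vanishes for real arguments, and hence for complex ones.

A linear functional of $(T_Z\theta,W^TMW)$ has frequency

$$\Big(\sum_{t\le p}z_t\vee s_t+WBW^T,\ \sum_{t\le p}c_tz_t\Big)$$

with $B$ symmetric. Diagonalizing $B$ gives $WBW^T=\sum_{i\le q}a_ia_i^T$ with $a_i\in\mathbb C^d$. The identity $aa^T+a'a'^T=(a+ia')\vee(a-ia')$ turns this sum into $\lceil q/2\rceil$ terms of the form $z\vee s$. So $\hat\sigma$ vanishes at this frequency. ∎

**Lemma C.2.** *Let $\mathcal L\subseteq\mathrm{Sym}_d$ be a linear subspace of dimension less than $(p+1)(p+2)/2$. For almost every $Z\in\mathbb R^{d\times p}$, the map $E\mapsto EZ$ is injective on $\mathcal L$.*

*Proof.* Let $\pi$ be the orthogonal projection onto $\mathcal L$. Suppose $A\succeq0$ has rank greater than $p$. By counting dimensions, there is a symmetric $B\ne0$ with $\pi B=0$ whose range lies in that of $A$. Moving from $A$ along $B$ or $-B$ until a further eigenvalue vanishes lowers the rank, and preserves both positivity and $\pi A$.

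Hence the image of $Z\mapsto\pi(ZZ^T)$ is the projection of the whole positive semidefinite cone. This set has nonempty interior in $\mathcal L$. By Sard's theorem, the differential is onto at some $Z$. Any $E\in\mathcal L$ with $EZ=0$ is orthogonal to the image of that differential, so $E=0$. Injectivity is the nonvanishing of a polynomial in $Z$, so it holds almost everywhere. ∎

### C.2 Proof of Theorem 2.2

For $2\le\ell\le d$, embed $\mathcal T_\ell$ in $\mathcal T_d$ by $\iota(M,v)=(\operatorname{diag}(M,I_{d-\ell}),(v,0))$. The sketch $T_Z\iota(\theta)$ is a function of $T_{Z'}\theta$, where $Z'$ consists of the first $\ell$ rows of $Z$. In $\mathcal T_\ell$, define

$$\theta_0=(I,0),\qquad \xi_0=(I-\ell e_1e_1^T,\ e_1),\qquad N(M,v)=\frac{\operatorname{tr}M+d-\ell}{d}. \tag{4}$$

Then $\langle\xi_0,\theta_0\rangle=0$, and the metric of $\iota(\theta)/N(\theta)$ has trace $d$.

Take $\ell=2m$ and let

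$$\Delta(A,b)=\det\begin{pmatrix}A&b\\b^T&0\end{pmatrix}.$$

This polynomial on $\mathcal T_\ell$ is homogeneous of degree $\ell+1$, and $\Delta(\xi_0)=-1$. At a visible frequency in $\mathcal T_\ell$, the displayed matrix vanishes as a bilinear form on $\operatorname{span}(z_1,\dots,z_m)^\perp\times\mathbb R$. That subspace has dimension at least $m+1>(\ell+1)/2$, so the matrix is singular. Thus $\Delta$ vanishes at all visible frequencies.

Let $\varphi\ge0$ be a nonzero smooth bump near $\theta_0$, and let $\sigma_0$ have density $\Delta(\nabla)\varphi$. Then $\hat\sigma_0(\xi)=\Delta(-i\xi)\hat\varphi(\xi)$ vanishes at all visible frequencies, including $0$.

The function $h(\theta)=(\langle\xi_0,\theta\rangle/N(\theta))^{\ell+1}$ depends only on the rescaled type. Its Taylor expansion at $\theta_0$ starts with $\langle\xi_0,\theta-\theta_0\rangle^{\ell+1}$, so $\Delta(\nabla)h(\theta_0)=-(\ell+1)!$. If the bump has small support, integration by parts gives $\int h\,d\sigma_0\ne0$. Normalize the positive and negative parts of $\sigma_0$ and apply $\iota$ to obtain $\mu$ and $\nu$. ∎

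### C.3 Proof of Theorem 2.3

Let the affine subspace be $M_0+\mathcal L$, let $\pi$ project onto $\mathcal L$, and suppose $\mu\sim_m\nu$.

By Lemma C.1 with $(p,q)=(0,2)$, the laws of $(a^TMa,a'^TMa')$ agree for all $a,a'$. The matrices $aa^T$ span $\mathrm{Sym}_d$, so the first two moments of $M$ agree. The squared distance to $M_0+\mathcal L$ is a quadratic polynomial, and it therefore has mean zero under $\nu$. Thus $\sigma$ is carried by $(M_0+\mathcal L)\times\mathbb R^d$, and

$$|\hat\sigma(A,b)|=|\hat\sigma(\pi A,b)|.$$

Lemma C.1 with $(p,q)=(1,2m-2)$ now shows that $\hat\sigma$ vanishes on the image of

$$(b,s,W)\mapsto\big(\pi(b\vee s+WW^T),\ b\big)\in\mathcal L\times\mathbb R^d.$$

A matrix $E\in\mathcal L$ is orthogonal to all derivatives of the first component in $s$ and $W$ exactly when $E[b,W]=0$. Since $\dim\mathcal L<m(2m+1)$, Lemma C.2 with $p=2m-1$ gives a point where this forces $E=0$. The map is a submersion there, so its image contains an open set. By analyticity, $\hat\sigma$ vanishes on $\mathcal L\times\mathbb R^d$, and hence everywhere. ∎

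### C.4 Proof of Theorem 2.5

Write $\mathcal H^a$ for Hausdorff measure. We use two facts.

**(F1)** Let $\mathcal H^a(E)=0$ and $0\le a'<a$. For a linear map on $E$, the values whose fibers have positive $\mathcal H^{a'}$ measure form an $\mathcal H^{a-a'}$-null set. This follows from Eilenberg's inequality [16, 2.10.25].

**(F2)** Let $B\subset\mathbb R^d$ be $\mathcal H^r$-null, where $r\ge1$ is an integer, and let $y\in\mathbb R^d$. For almost every $(w_1,\dots,w_r)$, no $y'\in B\setminus\{y\}$ satisfies $w_i^Ty'=w_i^Ty$ for all $i$.

To prove (F2), restrict to $\|w_i\|\le1$ and $\|y'-y\|\ge\epsilon$. A ball of radius $\rho$ around such a $y'$ contains a solution only if every $w_i$ lies in a slab of width $2\rho/\epsilon$. This event has measure $O((\rho/\epsilon)^r)$. Sum over a fine cover, and let $\epsilon\to0$.

Suppose $\mu\sim_m\nu$ and $\mu\ne\nu$. Replacing them by the normalized positive and negative parts of $\sigma$, we may assume that they are mutually singular. By inner regularity, there is a compact set $E$ with $\mu(M\in E)>0$ and $\mathcal H^{(m-1)^2}(E)=0$.

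**Step 1: Slicing.** For $0\le p\le m-1$, call a pair $(Z,Y)$ of $d\times p$ matrices *thin* if

$$\mathcal H^{(m-1-p)^2}(\{M\in E:MZ=Y\})=0.$$

For a thin pair with $p\le m-2$, let $B(Z,Y,z)$ be the set of $y$ for which $([Z,z],[Y,y])$ is not thin. By (F1), this set is $\mathcal H^{q-1}$-null, where $q=2(m-1-p)$.

Since $E$ is compact, the Hausdorff content of a fiber is upper semicontinuous in $(Z,Y)$. The pairs that are not thin therefore form a countable union of compact sets. Projections preserve this property, so the sets used below are Borel.

Fix $M\in E$ and add columns to $Z$ one at a time. The pair $(Z,MZ)$ is thin at $p=0$. It is not thin at $p=m-1$, because $\mathcal H^0$ counts points. So thinness is lost at some step. By Fubini's theorem, there are $p\le m-2$, a matrix $Z\in\mathbb R^{d\times p}$, and a set $E_1\subseteq E$ of positive mass with the following property. For each $M\in E_1$, the pair $(Z,MZ)$ is thin and

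$$G_M=\{z:\ Mz\in B(Z,MZ,z)\}$$

has positive Lebesgue measure.

**Step 2: An injective statistic.** Fix $M\in E_1$. By (F2), almost every $(w_1,\dots,w_{q+d})\in G_M^{q+d}$ has two properties:

- The last $d$ vectors form a basis.
- For each $j$, the vector $Mw_j$ is the only point of $B(Z,MZ,w_j)$ having its inner products with the vectors $w_i$, $i\le q$, $i\ne j$.

By Fubini's theorem, one tuple lies in $G_M^{q+d}$ and has both properties for all $M$ in a set $E_2\subseteq E_1$ of positive mass. Put $W=[w_1,\dots,w_q]$ and $S(M)=(MZ,W^TMW)$.

Suppose $M,M'\in E_2$ and $S(M)=S(M')$. The second property for $j\le q$ gives $MW=M'W$. By symmetry of the matrices, $W^TMw_j=W^TM'w_j$ for $j>q$. The second property then gives $Mw_j=M'w_j$ on a basis. Hence $S$ is injective on $E_2$.

**Step 3: Conditioning.** We have $p+1+q/2=m$. By Lemma C.1, $(S(M),Mb,b^Tv)$ has the same law under $\mu$ and $\nu$ for every $b$. Condition on $S(M)$, and use a countable dense set of vectors $b$. The conditional laws $\mu'$ and $\nu'$ almost surely satisfy $\mu'\sim_1\nu'$ and are mutually singular.

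By Step 2, with positive probability there is a matrix $M_*$ with $\mu'(M=M_*)>0$. For almost every $b$, the events $\{Mb=M_*b\}$ and $\{M=M_*\}$ agree up to a $(\mu'+\nu')$-null set. So the restrictions of $\mu'$ and $\nu'$ to $\{M=M_*\}$ have the same image under $b^Tv$ for almost every $b$. Their Fourier transforms agree, so these restrictions are equal and nonzero. This contradicts mutual singularity. ∎

## D Proof of Theorem 3.1

Assume (a), and fix the random choices of a protocol. A label sequence determines the pairs that were asked. Its probability is $\int\prod_tf(y_t\delta_\theta(x_t,x_t'))\,d\mu$, which depends only on the law of one sketch. This proves (b), and (c) is a special case of (b).

Assume (c). Then $F_\sigma=\int F_\theta\,d\sigma$ vanishes on a set of positive Lebesgue measure. It is real analytic, because $g$ is real analytic and $\sigma$ has compact support. Hence $F_\sigma\equiv0$.

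Fix $Z$ and put

$$w_t=(Mz_t,\ v^Tz_t)\in\mathbb R^{d+1}. \tag{5}$$

The pair with difference $\lambda_tz_t$ and sum $s_t$ measures $w_t^T\omega_t$, where $\omega_t=\lambda_t(s_t,1)$. Such vectors are dense in $\mathbb R^{d+1}$. So $\int\prod_tg(w_t^T\omega_t)\,d\sigma=0$ for all $\omega_1,\dots,\omega_m$.

The function $g$ is odd, positive on $(0,\infty)$, and bounded in modulus by $C\min(|r|,1)$. For $0<a<1$ it follows that

$$\int_0^\infty g(\lambda r)\lambda^{-1-a}\,d\lambda=c_a\operatorname{sgn}(r)|r|^a,\qquad c_a>0.$$

Fubini's theorem gives

$$\int\prod_t\operatorname{sgn}(w_t^T\omega_t)\,|w_t^T\omega_t|^{a_t}\,d\sigma=0\qquad\text{for all }a_t\in(0,1).$$

The left side is holomorphic on $\{\operatorname{Re}a_t>0\}$, so it also vanishes at odd positive integers. Powers of linear forms span the homogeneous polynomials. Hence $\sigma$ annihilates every polynomial that is odd in each $w_t$.

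Now $z_t^TMz_t$ is linear in $w_t$. So the measure $\sigma'=\prod_t(z_t^TMz_t)\,\sigma$ annihilates every polynomial in $(w_tw_t^T)_t$. By the Weierstrass theorem, its image under $(w_tw_t^T)_t$ is zero.

For almost every $Z$, all the numbers $z_t^TMz_t$ are positive $|\sigma|$-almost everywhere. On that event $w_tw_t^T$ determines $w_t$, since positivity fixes the sign. Thus $\sigma'$, and then $\sigma$, has zero image under $T_Z$. Continuity of $\hat\sigma$ extends this to every $Z$. ∎

## E Proofs of recovery guarantees

### E.1 Prediction error and proof of Proposition 4.1

**Lemma E.1.** *In both label models, $\mathbb E\|F_{\tilde\mu}-F_\mu\|_{L^2(P)}^2\le C\min(n,K)^{-1/2}$.*

*Proof.* Let

$$\Xi=\sup_{\theta\in\Theta}\Big|\frac1K\sum_j\bar y_jF_\theta(\mathbf x_j)-\langle F_\mu,F_\theta\rangle_{L^2(P)}\Big|.$$

The objective (3) differs from $\|F_\nu-F_\mu\|^2-\|F_\mu\|^2$ by at most $2\Xi$. Hence $\|F_{\tilde\mu}-F_\mu\|^2\le4\Xi+1/K$.

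Each factor of $F_\theta$ is a bounded monotone function of an element of a finite-dimensional function space. The class $\{F_\theta\}$, multiplied by any fixed bounded function, therefore has polynomial uniform covering numbers. Its expected uniform deviation over $N$ independent samples is at most $C/\sqrt N$ [21, §2.6 and Theorem 2.14.1].

Given the catalog, the users' data are i.i.d., which contributes $C/\sqrt K$ to $\mathbb E\Xi$. Their conditional mean is the U-statistic of the catalog with kernel $F_\mu F_\theta$. This is an average, over permutations of the catalog, of means of $\lfloor n/2m\rfloor$ independent terms. By Jensen's inequality it contributes $C/\sqrt n$. ∎

For Proposition 4.1, the populations on $\Theta$ form a $W_1$-compact set on which $\nu\mapsto F_\nu\in L^2(P)$ is continuous. Appendix D shows that $F_\nu=F_\mu$ implies $\nu\sim_m\mu$, and hence $\nu=\mu$. So $\|F_\nu-F_\mu\|\to0$ forces $W_1(\nu,\mu)\to0$, and Lemma E.1 applies. ∎

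### E.2 From noiseless labels to sketches

From now on, $\mu$ and $\nu$ are populations on the set $\Theta$ of Section 4.1, and $p_X(x)\ge c(1+\|x\|)^{-d-1}$. Put $\eta=\|F_\sigma\|_{L^2(P)}$.

Call $Z$ *admissible* if its columns are unit vectors within distance $\rho=\alpha/(2d)$ of its first column $b$. Then $z_t^TMb\ge\alpha/2$ on $\Theta$. Define the normalized sketch

$$\bar T_Z\theta=\frac{T_Z\theta}{b^TMb}.$$

Let $\epsilon(Z)$ be the $W_1$ distance between its laws under $\mu$ and $\nu$. Let $\epsilon_*$ be the supremum of $\epsilon(Z)$ over admissible $Z\in\mathbb R^{d\times m}$.

**Lemma E.2.** *We have $\epsilon_*\le C\eta^c$. Moreover, any fixed set of admissible matrices of positive measure in $(S^{d-1})^m$ contains a $Z$ with*

$$\epsilon(Z)\le C\eta^{1/(5J)},\qquad J=1+m(d+1)/2.$$

*Proof.* With $w_t$ as in (5), define

$$H(Z,\omega)=\int\prod_t\operatorname{sgn}(w_t^T\omega_t)\,d\sigma\qquad\text{on }(S^{d-1})^m\times(S^d)^m.$$

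Norms of $H$ refer to the uniform measure.

**Step 1: Change of measure.** The function $F_\sigma$ equals $H$ evaluated at the unit differences $z_t$ and at $\omega_t=(s_t,1)/\|(s_t,1)\|$. Since $H$ is odd in each $\omega_t$ almost everywhere, it suffices to work on upper hemispheres.

Under $P$, the density of one pair $(z,s)$ is proportional to

$$\int_0^\infty p_X\Big(\frac{s+rz}2\Big)\,p_X\Big(\frac{s-rz}2\Big)\,r^{d-1}dr\ \ge\ c(1+\|s\|)^{-d-2},$$

where the bound uses only $r\le1+\|s\|$. A uniform $\omega$ corresponds to a density for $s$ comparable to $(1+\|s\|)^{-d-1}$.

The density ratio is therefore at most $C\Lambda$, where $\Lambda=\prod_t(1+\|s_t\|)$. Also, $\Lambda^{1/2}$ has finite mean under the uniform measure. Splitting at $\Lambda=R\ge1$ gives $\|H\|_2^2\le CR^{-1/2}+CR\eta^2$. In particular, $\|H\|_2\le C\eta^{1/5}$.

**Step 2: Fixing $Z$.** Any fixed set of positive measure contains a $Z$ with $\|H(Z,\cdot)\|_2\le C\|H\|_2$.

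For a uniform bound, note that $\|w_t\|\ge\alpha$. For each type, replacing $Z$ by $Z'$ changes the signs on a set of $\omega$ of measure at most $C\|Z-Z'\|$. Thus

$$\|H(Z,\cdot)-H(Z',\cdot)\|_2\le C\|Z-Z'\|^{1/2}.$$

Averaging over a ball of radius $r\le1$ gives $\|H(Z,\cdot)\|_2\le Cr^{1/2}+Cr^{-m(d-1)/2}\|H\|_2$. Hence $\sup_Z\|H(Z,\cdot)\|_2\le C\eta^c$.

**Step 3: Aligning the scales.** Labels see only the directions $\bar w_t=w_t/\|w_t\|$. Symmetry of $M$ restores their relative lengths:

$$\frac{w_t}{b^TMb}=\frac{\bar w_t}{\bar w_t^T(b,0)}\cdot\frac{\bar w_1^T(z_t,0)}{\bar w_1^T(b,0)}.$$

For admissible $Z$, every $\bar w_t$ lies in the cap $\bar w^T(b,0)\ge\alpha/(2(d+\beta))$. Take a 1-Lipschitz function of $\bar T_Z\theta$ that vanishes at $0$. Express it through the identity above, cut it off on slightly larger caps, and extend it by oddness. The result is a bounded, $C$-Lipschitz function $h(\bar w_1,\dots,\bar w_m)$ on $(S^d)^m$ that is odd in each variable.

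**Step 4: Inversion.** Convolving with a Jackson kernel in each variable [20] gives a polynomial $h_L$ with $\|h-h_L\|_\infty\le C/L$. It is odd and of degree at most $L$ in each variable.

The operator $\kappa\mapsto\int_{S^d}\operatorname{sgn}(w^T\omega)\kappa(\omega)\,d\omega$ multiplies spherical harmonics of odd degree $i$ by a number of modulus at least $c\,i^{-(d+1)/2}$ [8, 19]. So $h_L$ is the image, under the $m$-fold tensor power of this operator, of some $\kappa$ with $\|\kappa\|_2\le CL^{J-1}$. By Cauchy–Schwarz,

$$\Big|\int h\,d\sigma\Big|\le \frac CL+CL^{J-1}\|H(Z,\cdot)\|_2.$$

Optimizing over $L$ gives $\epsilon(Z)\le C\|H(Z,\cdot)\|_2^{1/J}$. Steps 1 and 2 complete the proof. ∎

We also need a standard smoothing inequality. For $R\ge1$,

$$W_1(\mu,\nu)\le\frac CR+CR^{D+d}\sup_{\|\xi\|\le R}|\hat\sigma(\xi)|. \tag{6}$$

To obtain it, extend a 1-Lipschitz test function that vanishes at a point of $\Theta$ to a $C$-Lipschitz function with fixed compact support. Then convolve it with a rescaled Schwartz kernel of integral one whose spectrum lies in the ball of radius $R$.

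### E.3 Upper bounds in Theorems 4.2 and 4.3

We bound $W_1(\mu,\nu)$ in terms of $\eta$ and then take $\nu=\tilde\mu$. For $n\ge K$, Lemma E.1 gives $\mathbb E\eta^2\le CK^{-1/2}$. The upper bound in Theorem 4.2(a) holds because $\Theta$ is bounded.

**Theorem 4.2(c).** Let $m=d$, so $J=D+1$. Apply Lemma E.2 to a fixed compact set of invertible admissible matrices. For such $Z$, the normalized sketch determines $\theta/(b^TMb)$ linearly. Rescaling to trace $d$ recovers $\theta$, and this whole map is $C$-Lipschitz on the image of $\Theta$. Hence $W_1(\mu,\nu)\le C\eta^{1/(5(D+1))}$. Jensen's inequality gives the claim.

**Theorem 4.2(b).** Let $m=\lceil(d+1)/2\rceil$ and $r=d-m$, so that $2r\le d-1$. Fix a unit vector $b$ and put

$$Y=\frac{(M,\ b^Tv)}{b^TMb}\in\mathrm{Sym}_d\times\mathbb R.$$

By rotation invariance, the constants below do not depend on $b$.

*Moments of $Y$.* Choose a symmetric $A_0$ with $A_0b=0$ whose eigenvalues on $b^\perp$ are $\pm1$, with each sign occurring at least $r$ times. Let $\zeta=(A,a)$ lie within distance $1/2$ of $(A_0,0)$. On $b^\perp$, the form $A$ still has at least $r$ eigenvalues of each sign. It therefore vanishes on an $r$-dimensional subspace $U\subset b^\perp$.

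Let $Q$ project onto $U^\perp$, which has dimension $m$ and contains $b$. Then $A=QA+AQ-QAQ$, so

$$\operatorname{tr}(AM)=2\operatorname{tr}(A\cdot MQ)-\operatorname{tr}(AQ\cdot MQ).$$

Complete $b$ to an orthonormal basis $b,e_2,\dots,e_m$ of $U^\perp$. The vector $b$ and the normalizations of $b+\rho e_t$ form an admissible basis $Z$ with bounded condition number. Thus $\langle\zeta,Y\rangle$ is a linear function of $\bar T_Z\theta$ with bounded norm. For $j\ge1$, it follows that

$$\Big|\int\langle\zeta,Y\rangle^j\,d\sigma\Big|\le C^j\epsilon_*$$

throughout this ball of values of $\zeta$.

A polynomial of degree $j$ bounded by $1$ on a fixed ball has coefficients at most $C^j$. This follows by expanding it in Chebyshev polynomials on an inscribed cube. Hence every moment of $Y$ of degree $j$ under $\sigma$ has modulus at most $C^j\epsilon_*$.

*Continuation to all frequencies.* Let $\|\xi\|\le R$. Write $\xi=R(A,ab)$ with $b$ a unit vector and $\|(A,a)\|\le1$. Then $\langle\xi,\theta\rangle=Rx_1/x_2$, where

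$$x_1=\langle(A,a),Y\rangle\in[-C,C],\qquad x_2=\frac{\operatorname{tr}M}{d\,b^TMb}\in\Big[\frac1d,\frac1\alpha\Big].$$

Both $x_1$ and $x_2$ are linear functions of $Y$ with bounded norm.

The function $e^{iRx_1/x_2}$ is holomorphic and bounded by $e^{CR}$ on a fixed product of Bernstein ellipses around these intervals, the second chosen to avoid $0$. Truncate its Chebyshev series at degree $L$ in each variable. The error is at most $Ce^{CR-cL}$, and the moduli of the monomial coefficients sum to at most $e^{CR}C^L$. The moment bounds give

$$|\hat\sigma(\xi)|\le Ce^{CR}\big(e^{-cL}+C^L\epsilon_*\big).$$

For small $\epsilon_*$, take $L=\lfloor c_1\log(1/\epsilon_*)\rfloor$ and $R=c_2\log(1/\epsilon_*)$, choosing first $c_1$ and then $c_2$ small. The right side is then at most $C\epsilon_*^c$. By (6) and Lemma E.2,

$$W_1(\mu,\nu)\le \frac{C}{\log(1/\eta)}$$

for small $\eta$. Finally, $\mathbb P(\eta>K^{-1/8})\le CK^{-1/4}$, so $\mathbb EW_1(\tilde\mu,\mu)\le C/\log K$.

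**Theorem 4.3.** The metrics of $\mu$ lie in a linear space $\mathcal L$ of dimension $k+1<m(m+1)/2$. By Lemma C.2, there is an admissible $Z$ with $m-1$ columns for which $E\mapsto EZ$ is injective on $\mathcal L$. By compactness of the Grassmannian, we can choose $Z$ so that $\|EZ\|\ge c\|E\|$ on $\mathcal L$, uniformly in $\mathcal L$. Let $\Phi:\mathbb R^{d\times(m-1)}\to\mathcal L$ be a linear left inverse of norm at most $C$.

If $[Z,z]$ is admissible, then $\|(M-\Phi(MZ))z\|/(b^TMb)$ is a $C$-Lipschitz function of $\bar T_{[Z,z]}\theta$. It vanishes $\mu$-almost surely. Letting $z$ run over a well-conditioned basis near $b$ gives

$$\int\|M-\Phi(MZ)\|\,d\nu\le C\epsilon_*. \tag{7}$$

Given $\xi=(A,a)\in\mathcal T_d$, choose an admissible $[Z,z]$ such that $a$ is a combination of $b$ and $z$ with coefficients at most $C\|a\|$. With $(\bar M,\bar v)=\theta/(b^TMb)$, we have

$$\langle\xi,\theta\rangle=\frac{d\,(\operatorname{tr}(A\bar M)+a^T\bar v)}{\max(\operatorname{tr}\bar M,1)}.$$

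Replacing $\bar M$ by $\Phi(\bar MZ)$ yields a $C\|\xi\|$-Lipschitz function of $\bar T_{[Z,z]}\theta$. The replacement changes the value by at most $C\|\xi\|\,\|M-\Phi(MZ)\|$. With (7), this gives $|\hat\sigma(\xi)|\le C\|\xi\|\epsilon_*$. By (6),

$$W_1(\mu,\nu)\le C\epsilon_*^{1/(D+d+2)}\le C\eta^c.$$

Lemma E.1 finishes the proof. ∎

### E.4 Lower bounds in Theorems 4.2 and 4.3

We use Le Cam's two-point bound. If the full transcript laws under two populations are within total variation $1/2$, the minimax risk is at least a quarter of the $W_1$ distance between them.

**Theorem 4.2(a).** Rescale the populations of Theorem 2.2 to trace $d$. They lie in $\Theta$ and are distinct. Rescaling does not change noiseless labels, so every protocol has the same transcript law under both.

**The logarithmic bounds.** In Theorem 4.2(b) and in the first part of Theorem 4.3, we have $\ell:=m+1\le d$. Use the notation (4), and let $G$ be a standard Gaussian vector in $\mathcal T_\ell$. The variables

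$$X_1=\langle\xi_0,G\rangle,\qquad X_2=\langle\theta_0,G\rangle/d$$

are independent nondegenerate centered Gaussians.

For small $\tau>0$, reweight the law of $G$ by $1\pm\sin(X_1/\tau)$. Both results are probability measures. Let $\mu_\pm$ be the corresponding laws of

$$\frac{\iota(\theta_0+\tau G)}{1+\tau X_2},$$

where this type is replaced by $(I,0)$ if $\tau\|G\|>r_0$. For a small constant $r_0$, both populations lie in $\Theta$. Their metrics lie in an affine space of dimension at most $\ell(\ell+1)/2=(m+1)(m+2)/2$. The replacement occurs with probability at most $Ce^{-c/\tau^2}$.

*The populations are hard to distinguish.* Fix $m$ pairs and a label sequence. Let $\psi(G)$ indicate that $\iota(\theta_0+\tau G)$ produces those labels. Since $\ell>m$, some unit vector $a\in\mathbb R^\ell$ is orthogonal to the first $\ell$ coordinates of every difference $z_t$.

The function $\psi$ is constant along the unit directions $(aa^T,0)$ and $(0,a)$. Their inner products with $\xi_0$ are $1-\ell a_1^2$ and $a_1$, and one of these has modulus at least $1/(2\sqrt\ell)$. Integrating first along that direction gives

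$$\big|\mathbb E[\psi(G)\sin(X_1/\tau)]\big|\le e^{-1/(8\ell\tau^2)}.$$

Given the past and the protocol's random choices, an interview is a decision tree with $2^m$ leaves. Each leaf is an event of the kind just bounded. So the two laws of an interview are within total variation $Ce^{-c/\tau^2}$, and the full transcripts are within $CKe^{-c/\tau^2}$. This is at most $1/2$ for large $K$ if $\tau^2=c_3/\log K$ with $c_3$ small.

*The populations are separated.* Pad $\xi_0$ with zeros, and take the $\|\xi_0\|$-Lipschitz function $h(\theta)=\tau^2\sin(\langle\xi_0,\theta\rangle/\tau^2)$. Outside the replacement event, its phase is

$$\frac{X_1}{\tau(1+\tau X_2)}=\frac{X_1}\tau-\frac{X_1X_2}{1+\tau X_2}.$$

As $\tau\to0$, dominated convergence gives

$$
\begin{aligned}
\tau^{-2}\int h\,d(\mu_+-\mu_-)
&=2\,\mathbb E\big[\sin(X_1/\tau-X_1X_2)\sin(X_1/\tau)\big]+o(1)\\
&=\mathbb E\cos(X_1X_2)-\mathbb E\cos(2X_1/\tau-X_1X_2)+o(1).
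\end{aligned}
$$

The second expectation tends to zero by the Riemann–Lebesgue lemma. The first equals $\mathbb E\exp(-\|\xi_0\|^2X_2^2/2)>0$. Hence $W_1(\mu_+,\mu_-)\ge c\tau^2$, and the minimax risk is at least $c/\log K$ for large $K$. The risk is nonincreasing in $K$, so decreasing $c$ covers every $K\ge2$. ∎
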